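# Measure for Measure: On the Limits of Inferring Utility from Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms log engagement and rarely observe utility. Besbes, Kanoria and Kumar (2024) showed, in a logit model with popular and niche content, that two policies with almost equal engagement can differ greatly in utility. Yet in that model a single taste distribution generates both the clicks and the utility. This paper asks: *can a platform measure utility from clicks alone, and how many users does it take?* We read the discount factor $\delta$ as the probability that a user stays for another period, and allow any adaptive experiment on $n$ users. Under a mild lower bound on $\delta$, we determine how accurately the utility difference between any two policies can be estimated. Error of order $n^{-1/2}$ is attainable in exactly two cases: the policies include niche content equally often for every user, or no admissible user picks a lone niche item with probability above $\delta$. In all other cases the minimax error is $n^{-\alpha+o(1)}$. The exponent $\alpha<1/2$ is the same for every pair of policies, and it equals half the harmonic measure of an explicit planar set. It decays exponentially in the largest possible niche utility. Adaptive experiments do not improve it, and it also governs the regret of choosing the better policy.

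## 1. Introduction

A platform that changes its recommendation policy usually judges the change by an experiment, and the experiment records clicks. Besbes et al. (2024) show how misleading this can be. Their users choose repeatedly among popular items, niche items and an outside option. When few users love niche content, engagement is maximized by the policy APP, which shows only popular items. Their exploratory policy PEAR raises utility by about half in their leading example and barely changes engagement. Their prior-free policy DICE behaves similarly in simulations.

These gains are computed from an assumed distribution of niche tastes. A platform that does not know the distribution would want to verify them. This looks possible, because a user who values an item more also picks it more often. The difficulty is that click probabilities saturate. A user who picks niche items 99.9% of the time and one who picks them 99.9999% of the time enjoy very different utilities, and both will probably leave before the difference shows. Pooling many users should recover some of this information, which leads to our questions.

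*When can the utility of a recommendation policy be measured from clicks as well as its engagement can? When it cannot, what is the best accuracy that any experiment achieves?*

We answer both in the model of Besbes et al. (2024), with any number $K\ge2$ of slots and an arbitrary taste distribution on a known interval. Each user stays for another period with probability $\delta$, which we assume exceeds a constant $\delta_0$. In their leading example $\delta_0<0.22$. Our contributions are the following.

**(i) The exact limits of measurement.**

(a) **A sharp threshold.** A weighted count of a user's consecutive niche clicks is an unbiased estimate of utility (Proposition 1). Its variance is finite exactly when her probability of picking a lone niche item is at most $\delta$. No experiment or estimator moves this threshold. Beyond it, two policies can be compared at rate $n^{-1/2}$ if and only if they include niche content equally often for every user (Theorem 1).

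(b) **One exponent beyond the threshold.** Every other comparison has minimax error $n^{-\alpha+o(1)}$, with an explicit $\alpha$ that does not depend on the policies (Theorem 2). A non-adaptive experiment attains this rate. Table 1 shows how quickly the exponent falls.

| | $\delta=0.9$ | $\delta=0.99$ | $\delta=0.999$ |
|---|---|---|---|
| Threshold for $\overline V$ | 3.51 | 5.91 | 8.22 |
| $\overline V=4$ $(p=0.2)$ | $[0.41,\,0.5)$ | $0.5$ | $0.5$ |
| $\overline V=9$ $(p=0.1)$ | $[0.063,\,0.071]$ | $[0.196,\,0.218]$ | $[0.40,\,0.5)$ |
| $\overline V=19$ $(p=0.05)$ | $[0.00043,\,0.00048]$ | $[0.00143,\,0.00147]$ | $[0.00456,\,0.00460]$ |

*Table 1. The error exponent for the utility gain of PEAR over APP, from Theorems 1 and 2 and Corollary 1. Here $K=2$, the popular utility is $1$, and niche utility lies in $[-1,\overline V]$. The value $\overline V=(1-p)/p$ is the high value in the two-point distribution of Besbes et al. (2024).*

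**(ii) Robustness of the barrier.** The exponent is unchanged if the platform only has to pick the better policy (Corollary 2). For PEAR and DICE it is also unchanged if the mean niche utility is known (Corollary 3). The barrier is present in finite samples too: a fixed accuracy can require a number of users doubly exponential in $\overline V$ (Theorem 3).

### 1.1 Related Literature

*Utility versus engagement.* Besbes et al. (2024) supply our model. They treat utility as unmeasured and do not study its estimation. Kleinberg et al. (2024) trace the gap between engagement and utility to inconsistent preferences. Milli et al. (2021) and Agarwal et al. (2024) infer value from further signals, such as explicit feedback and return times. Our users are rational and our model is correctly specified, so the obstacle we find is purely statistical.

*Mixtures of choice models.* With finitely many choices per user, functionals of a logit mixture are typically only partially identified (Davezies et al. 2021, Scheid et al. 2026). Geometric lifetimes restore identification, and the question becomes one of rates. For binomial mixtures with a common number of trials, Vinayak et al. (2019) and Lee and Kennedy (2026) study minimax estimation of the mixing distribution. Lee et al. (2025) give upper bounds for unequal numbers of trials. None of these results gives the threshold or the exponent found here.

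*Functional estimation by complex analysis.* The closest work in method is that of Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). Building on Donoho and Liu (1991), they express the minimax risk of a linear functional in a fixed experiment as a modulus of continuity. They then use analytic functions to locate transitions from parametric to slower rates in population recovery and species problems. We follow this approach. Our problem also requires optimizing over adaptive experiments, and our target is the value of an arbitrary adaptive policy. The factorization (4) and Lemma 4 handle these two features.

Harmonic measure and Blaschke products are classical tools in analytic continuation (Fisher and Micchelli 1980, Trefethen 2020). Our streak statistic combines inverse binomial sampling (DeGroot 1959, van Opheusden et al. 2020) with reweighting for random truncation (Rhee and Glynn 2015).

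**Organization of the paper.** Section 2 sets up the measurement problem. Section 3 gives the threshold and the rate, and Section 4 examines their robustness. Section 5 concludes. The Appendix contains the proofs.

## 2. Model

In each period $t=0,1,\dots$ the platform shows a user $K\ge2$ items. Popular items have a known base utility $V_{\sf P}$. Niche items have a base utility $V_{\sf N}\in[\underline V,\overline V]$, which is drawn once per user and is not observed. The outside option has base utility $0$. The user adds independent mean-zero, unit-scale Gumbel noise to each option and picks the best.

Write $a=e^{V_{\sf P}}$, and call $b=e^{V_{\sf N}}$ the user's *taste*. Its distribution $F$ is an unknown distribution on $I=[b_0,b_1]$, where $b_0=e^{\underline V}<b_1=e^{\overline V}$.

*Slate $k$* consists of $k$ niche items and $K-k$ popular items. The outcomes niche, popular and outside have probabilities $p_k(o\mid b)$ proportional to $kb$, $(K-k)a$ and $1$. For $k\ge1$ the probability of a niche click is

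$$q_k(b)=\frac{b}{b+c_k},\qquad c_k=\frac{1+(K-k)a}{k},\qquad c_1>\dots>c_K>0 .$$

The expected utility of slate $k$ is $\ln(1+(K-k)a+kb)$ (Anderson et al. 1992, Chapter 2). A *policy* $\sf A$ is a known, possibly randomized rule that selects the slate $k_t$ from the user's history. Its utility is

$${\sf Util}_F({\sf A})=\int\sum_{k=0}^K N_k^{\sf A}(b)\ln\big(1+(K-k)a+kb\big)\,dF(b),\qquad N_k^{\sf A}(b)=\sum_{t\ge0}\delta^t\,\mathbb P_b(k_t=k). \tag{1}$$

APP always shows slate $0$, and we write MIX for the policy that always shows slate $1$. The policies PEAR and DICE have $K=2$ and begin with slate $1$. PEAR moves permanently to slate $0$ once its posterior probability of a high taste falls below its prior. DICE moves to slate $0$ or $2$ after a fixed number of periods, according to which type was clicked more. We hold their input parameters fixed.

We give the discount factor its usual survival interpretation. A user is present for $L\ge1$ periods, where $\mathbb P(L>t)=\delta^t$ independently of everything else. Thus (1) is her expected lifetime utility. Her *record* lists the slates she saw and the outcomes she chose before leaving.

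An *experiment* serves $n$ independent users until all have left. It may interleave them in any order and base each slate on everything observed so far. It need not run the policies being compared. For policies $\sf A$ and $\sf B$, let ${\sf Gain}(F)={\sf Util}_F({\sf A})-{\sf Util}_F({\sf B})$ and

$$R_n({\sf A},{\sf B})=\inf_{\text{experiments, estimators}}\ \sup_F\ \mathbb E\big|\widehat{\sf Gain}-{\sf Gain}(F)\big| .$$

The utility of APP is known, so taking ${\sf B}={\sf APP}$ covers the utility of a single policy. The corresponding error for engagement is always $O(n^{-1/2})$, since one can run each policy and average the lifetime click counts.

Throughout we assume

$$\delta_0<\delta<1,\qquad \delta_0=\left(\frac{\sqrt{2+2a}-1}{\sqrt{2+2a}+1}\right)^2 . \tag{2}$$

For $V_{\sf P}=1$ we have $\delta_0\approx0.215$.

## 3. Analysis of Click-Based Measurement

**STREAK: a click statistic whose mean is utility.** The utility of slate $1$ is $\ln c_1-\ln(1-q_1(b))$, and $-\ln(1-q)=\sum_{j\ge1}q^j/j$. Each power $q^j$ is the probability of $j$ niche clicks in a row. Correcting for departures gives the following estimator.

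> **Algorithm 1: STREAK**
> 1. Show slate $1$ until the user makes a choice other than the niche item, or leaves.
> 2. Let $S$ be the number of niche clicks she made.
> 3. Return $Y=\sum_{j=1}^{S}\dfrac1{j\,\delta^{j-1}}$.

**Proposition 1 (Analysis of STREAK).** *For every $F$, ${\sf Util}_F({\sf MIX})=(\ln c_1+\mathbb E Y)/(1-\delta)$. For a user with taste $b$, the variance of $Y$ is finite if and only if $q_1(b)\le\delta$.*

**The measurability threshold.** The condition in Proposition 1 turns out to be a limit on all methods. Define

$$\eta=\frac{1-\delta}{\delta},\qquad \theta=\frac{c_1}{\eta\, b_1}=\frac{\delta}{1-\delta}\big(1+(K-1)e^{V_{\sf P}}\big)e^{-\overline V}. \tag{3}$$

Thus $\theta$ is the odds that the keenest user passes over a lone niche item, divided by the odds that she leaves. In particular, $\theta\ge1$ if and only if $q_1(b_1)\le\delta$.

The *exposure* of a policy is $\sum_{k\ge1}N_k^{\sf A}(b)$, the expected number of periods in which a user with taste $b$ sees any niche item. Two policies are *balanced* if their exposures agree at every $b\in I$.

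**Theorem 1 (Measurability Threshold).** *For any policies $\sf A$ and $\sf B$, we have $R_n({\sf A},{\sf B})=O(n^{-1/2})$ if and only if the policies are balanced or $\theta\ge1$.*

Appendix B proves Proposition 1 and Theorem 1. The condition $\theta\ge1$ reads

$$\overline V\le\ln\frac{\delta}{1-\delta}+\ln\big(1+(K-1)e^{V_{\sf P}}\big).$$

Doubling a long lifetime or a large slate therefore extends the measurable range of utilities by only about $\ln2$. On the other hand, two policies that always keep at least one niche slot are balanced, so they can be compared at the usual rate for every $\overline V$. What is hard to measure is the value of the first niche slot, and this is where PEAR differs from APP.

**The exact rate beyond the threshold.** Choice probabilities are rational functions of the taste, so they extend to a complex taste $z$. The popular and outside probabilities are fixed shares of $1-q_k$. Hence, for $k\ge1$ and $b\in I$, summing over the possible outcomes gives

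$$\sum_o\frac{|p_k(o\mid z)|^2}{p_k(o\mid b)}=1+\frac{|q_k(z)-q_k(b)|^2}{q_k(b)(1-q_k(b))}=1+s_k(z,b),\qquad s_k(z,b)=\frac{|z-b|^2}{b}\cdot\frac{c_k}{|z+c_k|^2}. \tag{4}$$

We set $s_k(\infty,b)=c_k/b$. One factor of $s_k$ involves the user and the other involves the slate. The slate that is most informative about $z$ is therefore the same for every user, which is why adaptivity will not help. On the Riemann sphere $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$, define

$$\sigma(z)=\min_{b\in I}\max_{k\ge1}s_k(z,b)=\max_{k\ge1}\min_{b\in I}s_k(z,b),\qquad E=\{z:\sigma(z)\ge\eta\}. \tag{5}$$

Let $h(z)$ be the probability that Brownian motion on $\widehat{\mathbb C}$, started at $z$, meets $E$ before $I$. This is the harmonic measure of $E$ relative to $I$.

**Theorem 2 (Exact Rate).** *Suppose $\theta<1$, and let $\alpha=h(\infty)/2$. Then $0<\alpha<1/2$, and every unbalanced pair of policies satisfies*

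$$n^{-\alpha-o(1)}\le R_n({\sf A},{\sf B})\le O\big(n^{-\alpha}\ln^2n\big).$$

*The upper bound is attained by splitting the users evenly among slates $1,\dots,K$ and never changing a user's slate.*

The proof is in Appendix C. Its idea is that clicks estimate the transform $\int (z-b)^{-1}dF(b)$ at nearly the rate $n^{-1/2}$ for $z\in E$. Utility involves $\ln(b+c_k)$, so it depends on this transform along a branch cut from $-c_k$ to $\infty$. The point $\infty$ represents a user who always picks niche content, and it lies in $E$ exactly when $\theta\ge1$. Otherwise the platform must extrapolate to it, and $h(\infty)$ is the fraction of accurate digits that survive.

**Corollary 1 (Size of the Exponent).** *If $\theta<1$, then*

$$\sqrt{\frac{\theta}{1+(4+\eta)\theta}}\ \le\ \alpha\ \le\ \frac{1+\delta^{-1/2}}{2}\sqrt\theta+\frac{2}{\pi}\big(e^{\overline V-\underline V}-1\big)^{-1/2}.$$

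*In particular, $\alpha/\sqrt\theta\to1$ as $\delta\to1$ and $\theta\to0$, with $K$, $V_{\sf P}$ and $\underline V$ fixed.*

Appendix D contains the proof. Besbes et al. (2024) obtain their misalignment by letting $p\to0$ with $\overline V=(1-p)/p$. In that limit $\alpha$ is of order $e^{-1/(2p)}$.

## 4. Robustness of the Measurement Barrier

A platform may only want to know which policy to deploy. Define its *regret* as the utility of the better of $\sf A$ and $\sf B$, minus the expected utility of the one it selects after the experiment.

**Corollary 2 (Choosing Is as Hard as Measuring).** *Under the conditions of Theorem 2, suppose that each policy is strictly better than the other for some taste in $I$. Then the minimax regret is $n^{-\alpha+o(1)}$.*

This applies to PEAR and APP whenever $\underline V<V_{\sf P}<\overline V$.

Besbes et al. (2024) take niche utility to have mean zero. Knowing the mean limits how much utility can hide in the upper tail, so one might expect it to remove the barrier. For their adaptive policies it does not.

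**Corollary 3 (A Known Mean Does Not Help).** *Suppose $\theta<1$ and $\underline V<0<\overline V$, and that the difference between the exposures of $\sf A$ and $\sf B$ is not constant on $I$. Then the minimax error over distributions with $\mathbb E V_{\sf N}=0$ is still $n^{-\alpha+o(1)}$. The exposure condition holds for PEAR against APP and for DICE against APP.*

The preceding results fix $\overline V$ and let $n$ grow. The next bound is uniform in $\overline V$.

**Theorem 3 (Doubly Exponential Sample Size).** *There is $\kappa>0$, depending only on $\delta$, $K$, $V_{\sf P}$ and $\underline V$, such that for all sufficiently large $\overline V$,*

$$R_n({\sf MIX},{\sf APP})\ge\kappa\qquad\text{whenever}\qquad n\le\exp\big(\kappa\, e^{\overline V/2}\big).$$

These three results are proved in Appendix E.

## 5. Conclusion

Clicks determine utility in this model, but the accuracy with which they do so changes at a sharp threshold. If even the keenest user skips a lone niche item at least as often as she leaves, utility can be measured at the same rate as engagement. Otherwise every comparison that changes niche exposure has the same slower rate. The gains identified by Besbes et al. (2024) arise as $p\to0$, far beyond the threshold. This supports their proposal to pursue utility without measuring it. It also suggests a division of labor: decide on other evidence whether to reserve a niche slot, and use click experiments to tune the remaining slots.

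Our results rely on logit noise and on departures that are independent of the user's experience. They do not cover $\delta\le\delta_0$, and they leave the subpolynomial factor in Theorem 2 undetermined. It would also be interesting to treat several niche types, where one type could serve as a yardstick for another.

---

# Appendix

Appendix A fixes notation and states six lemmas. Appendices B–E derive the results of the paper from them, and Appendix F proves the lemmas. Constants hidden in $\lesssim$ may depend on the model parameters, on the two policies, and on sets and functions fixed in the proof. They do not depend on $n$, $F$, the experiment, or the variables $w$, $J$ and $m$ below.

## A. Useful Technical Results

Let $M_k=N_k^{\sf A}-N_k^{\sf B}$, and let $D=\sum_{k\ge1}M_k$ be the difference in exposure. Then ${\sf Gain}(F)=\int u\,dF$, where

$$u(b)=\sum_{k=0}^KM_k(b)\ln\big(1+(K-k)a+kb\big).$$

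For $k=0$ the sum in (4) equals $1$. So (4) and Cauchy–Schwarz give, for every slate,

$$\sum_o|p_k(o\mid z)|\le(1+\sigma(z))^{1/2}. \tag{6}$$

**Disc coordinates.** Let $d=(b_1-b_0)/2$ and

$$\psi(w)=\frac{b_0+b_1}2+\frac d2\Big(w+\frac1w\Big).$$

This maps the unit disc $\mathbb D$ conformally onto $\widehat{\mathbb C}\setminus I$, with $\psi(0)=\infty$. Write $\tilde f=f\circ\psi$ and $\tilde E=\psi^{-1}(E)$. By conformal invariance, $\tilde h(w)$ is the probability that planar Brownian motion from $w$ meets $\tilde E$ before leaving $\mathbb D$. The points $w_k=\psi^{-1}(-c_k)$ satisfy $-1<w_K<\dots<w_1<0$.

Parametrize $I$ by $b=\psi(e^{i\varphi})$ with $\varphi\in[0,\pi]$. Let $F_0$ be the law of $b$ when $\varphi$ is uniform. For $w\in\mathbb D$ and a finite signed measure $\mu$ on $I$, set

$$Q_w(b)=\frac{\cos\varphi-w}{1-2w\cos\varphi+w^2}=\sum_{j\ge1}w^{j-1}\cos j\varphi,\qquad G_\mu(w)=\int Q_w\,d\mu .$$

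Then $|Q_w|\le1/(1-|w|)$ on $I$, and $G_\mu$ is holomorphic on $\mathbb D$. We have $\psi(w)-b=\frac d{2w}(1-2w\cos\varphi+w^2)$. Hence $Q_w$ is a Möbius function of $b$ with its pole at $\psi(w)$, and for $x\in(-1,0)$,

$$\ln(b-\psi(x))=\ln\frac d{2|x|}+2\int_x^0Q_w(b)\,dw. \tag{7}$$

**Lemma 1 (Geometry).** *The function $\sigma:\widehat{\mathbb C}\to[0,\infty]$ is continuous and vanishes on $I$, so $\tilde E$ is compact in $\mathbb D$. Moreover:*

*(a) $\sigma(\infty)=\theta\eta$, and $\sigma\le\theta\eta$ on $[b_0,\infty]$.*

*(b) For $r\in[c_1,\infty]$, $\sigma(-r)$ is strictly decreasing in $r$ and is at least $\theta\eta(1+2c_1/r)$.*

*(c) $\sigma>\eta$ on $[-c_1,-c_K]$.*

*(d) $h(-r)\ge h(\infty)$ for $r\ge c_1$. If $\theta<1$, then $h(\infty)<1$.*

A cycle *surrounds* a compact set $Z$ if it avoids $Z$ and winds once around each point of $Z$. Every open neighborhood of $Z$ contains such a cycle (Rudin 1987, Theorem 13.5 and its proof).

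**Lemma 2 (Contour Formula).** *Let $\Gamma\subset\mathbb D$ surround a compact set $Z\subset\mathbb D$, and let $f$ be holomorphic on $\widehat{\mathbb C}\setminus\psi(Z)$. If $\mu(I)=0$, then*

$$\int f\,d\mu=\frac1{\pi i}\oint_\Gamma\tilde f(w)\,G_\mu(w)\,dw .$$

Under any policy, the probability $P(\omega\mid b)$ of a record $\omega$ is a rational function of $b$ whose only possible poles on $\widehat{\mathbb C}$ are the points $-c_k$. Let $P(\omega\mid F)=\int P(\omega\mid b)\,dF(b)$. Sums over $\omega$ run over records of positive probability, a set that does not depend on $b$.

**Lemma 3 (Records off $E$).** *Let $Z\subset\widehat{\mathbb C}\setminus E$ be compact. Then $\sum_\omega|P(\omega\mid z)|^2/P(\omega\mid F_0)$ is bounded uniformly over $z\in Z$ and over all policies.*

**Lemma 4 (Representation of the Gain).** *There are $w_*\in(w_1,0]$ and a finite complex measure $\nu$ on a compact subset of $\{\tilde\sigma>\eta\}$ such that, whenever $\mu(I)=0$,*

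$$\int u\,d\mu=\int G_\mu\,d\nu+2\int_{w_*}^0\tilde D(w)\,G_\mu(w)\,dw. \tag{8}$$

*If $\theta>1$, then $w_*=0$ and the last term is absent. If $\theta\le1$, then $w_*<0$ and $w_*\in\tilde E$, and $D$ continues analytically so that $\tilde D$ is real and analytic on $[w_*,0]$. In that case $\tilde D$ is identically zero, or constant, on $[w_*,0]$ exactly when $D$ is so on $I$.*

For $w\in\tilde E$, define $v(w)\in[1,\infty]$ by $v(w)^2=\dfrac{1+\tilde\sigma(w)}{\tilde\sigma(w)-\eta}$, with $v=1$ where $\tilde\sigma=\infty$.

**Lemma 5 (Estimation on $E$).** *For each $w\in\tilde E$ there is a slate $k\ge1$ with the following property. For each $J\in\{0,1,\dots,\infty\}$ there is a complex statistic $Y_{w,J}$ of the record of a user who always sees slate $k$, such that for all $b\in I$,*

$$|\mathbb E_bY_{w,J}-Q_w(b)|\lesssim\delta^{J/2},\qquad \mathbb E_b|Y_{w,J}|^2\lesssim\min\{J+1,\ v(w)^2\}.$$

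A *real Blaschke product* is a finite product of factors $(w-\zeta)/(1-\bar\zeta w)$ whose zeros $\zeta\in\mathbb D$ are symmetric under conjugation. It is real on the real axis and has modulus at most $1$ on $\overline{\mathbb D}$.

**Lemma 6 (Extremal Function).** *If $\theta<1$ and $\gamma>0$, there are a real Blaschke product $T$ and $\lambda>0$ such that $|T|<e^{-\lambda(1-\gamma)}$ on $\tilde E$ and $|T(0)|>e^{-\lambda(2\alpha+\gamma)}$.*

## B. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $q=q_1(b)$ and $y_j=1/(j\delta^{j-1})$. Since $\mathbb P_b(S\ge j)=\delta^{j-1}q^j$,

$$\mathbb E_bY=\sum_{j\ge1}q^j/j=\ln(b+c_1)-\ln c_1 .$$

The utility of slate $1$ is $\ln(b+c_1)$, which proves the first claim.

Next, $Y^2=\sum_j\mathbf 1\{S\ge j\}\,y_j\big(y_j+2\sum_{l<j}y_l\big)$. Because $j/(j-l)\le l+1$ for $0\le l<j$, we have $\sum_{l\le j}y_l\le(1-\delta)^{-2}y_j$. Thus $\mathbb E_bY^2$ is within constant factors of $\sum_j(q/\delta)^j/j^2$, which converges exactly when $q\le\delta$. ∎

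*Proof of Theorem 1.* The "only if" part follows from Theorem 2. For the "if" part, let $\nu'=\nu+2\tilde D\,\mathbf 1_{[w_*,0]}\,dw$. Applying (8) to differences of point masses gives

$$u(b)=u_0+\int Q_w(b)\,d\nu'(w)$$

for a known constant $u_0$. We may assume $\nu'\ne0$.

If the policies are balanced or $\theta>1$, then $\nu'=\nu$, and $v$ is bounded on its support. If $\theta=1$, Lemma 1(b) gives $\tilde\sigma(w)-\eta\gtrsim|w|$ on $[w_*,0]$, so $v(w)\lesssim|w|^{-1/2}$ there. In every case $\nu'$ is carried by $\tilde E$ and $\int v\,d|\nu'|<\infty$.

For each user, draw $w$ from the probability measure $\xi$ proportional to $v\,|\nu'|$, and show the slate given by Lemma 5. The real part of $u_0+\frac{d\nu'}{d\xi}(w)\,Y_{w,\infty}$ has mean $u(b)$. Since $|d\nu'/d\xi|$ is proportional to $1/v$, its second moment is bounded uniformly in $b$. The average over $n$ users has error $O(n^{-1/2})$. ∎

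## C. Proof of Theorem 2

Lemma 1(d) gives $\alpha<1/2$. The lower bound in Appendix D gives $\alpha>0$.

### C.1 Upper bound

Assign $\lfloor n/K\rfloor$ users to each slate $k\ge1$. Choose a $1/n$-net of $\tilde E$ with $O(n^2)$ points. Apply Lemma 5 at each net point with $J=\lceil2\ln n/\ln(1/\delta)\rceil$. The bias is $O(1/n)$ and the second moment is $O(\ln n)$.

From $N$ independent real observations with variance $s^2$, the median-of-means estimator has error $O(s\sqrt{\ln(1/\epsilon)/N})$ with probability at least $1-\epsilon$, provided $N\gtrsim\ln(1/\epsilon)$ (Lugosi and Mendelson 2019, Theorem 2). Apply it to real and imaginary parts with $\epsilon=n^{-4}$. With probability $1-O(1/n)$, we then know $G_F$ at every net point to within $C\ln n/\sqrt n$, for a known constant $C$.

From a fixed countable weakly dense family of distributions on $I$, choose the first $\hat F$ whose transform fits these estimates to within twice that tolerance. If none does, choose any. Report ${\sf Gain}(\hat F)$. Since $u$ is bounded, the failure event contributes $O(1/n)$ to the error.

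On the good event, let $G=G_{\hat F}-G_F$. Fix $r_0<1$ with $\tilde E\subset\{|w|\le r_0\}$. The transforms of probability measures are uniformly Lipschitz on this disc. So $|G|\le\varepsilon_n$ on $\tilde E$, where $\varepsilon_n=C'\ln n/\sqrt n$. Also $|G(w)|\le2/(1-|w|)$ on $\mathbb D$.

Take $n$ large, and let $r=1-1/\ln n$. For $w\in[w_*,0]$, let $h_r(w)$ be the probability that Brownian motion from $w$ meets $\tilde E$ before the circle of radius $r$. Since $\ln|G|$ is subharmonic,

$$\ln|G(w)|\le h_r(w)\ln\varepsilon_n+\ln(2\ln n).$$

From the circle of radius $r$, the probability of reaching radius $r_0$ before radius $1$ is $\ln r/\ln r_0=O(1/\ln n)$. Together with Lemma 1(d), this gives

$$h_r(w)\ge\tilde h(w)-O(1/\ln n)\ge2\alpha-O(1/\ln n).$$

Hence $|G|\lesssim\varepsilon_n^{2\alpha}\ln n$ on $[w_*,0]$. By (8), the error is $O(\varepsilon_n+\varepsilon_n^{2\alpha}\ln n)=O(n^{-\alpha}\ln^2n)$. ∎

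### C.2 Lower bound

*Step 1: from analytic functions to pairs of populations.* Let $\Phi$ be holomorphic near $\overline{\mathbb D}$ and real on the real axis, with $|\Phi|\le1/4$ on $\overline{\mathbb D}$. Define

$$d\mu_\Phi=2\,{\rm Re}\big(e^{i\varphi}\Phi(e^{i\varphi})\big)\,dF_0 .$$

Then $|\mu_\Phi|\le F_0/2$. Orthogonality of the cosines gives $\mu_\Phi(I)=0$ and $G_{\mu_\Phi}=\Phi$.

Take any distribution $\bar F$ on $I$ with $\bar F\ge\rho F_0$ for some $\rho\in(0,1]$. Then $F_\pm=\bar F\pm\rho\mu_\Phi$ are distributions on $I$. Let $\Gamma\subset\mathbb D$ surround $\{w_1,\dots,w_K\}$. Apply Lemma 2 to each function $P(\omega\mid\cdot)$, and then apply Minkowski's inequality. Under any policy, the laws of one user's record satisfy

$$\chi^2\big(P(\cdot\mid F_\pm)\,\big\|\,P(\cdot\mid\bar F)\big)\le\left(\oint_\Gamma|\Phi(w)|\Big(\sum_\omega\frac{|P(\omega\mid\psi(w))|^2}{P(\omega\mid\bar F)}\Big)^{1/2}|dw|\right)^2. \tag{9}$$

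*Step 2: from one user to an adaptive experiment.* Suppose the right side of (9) is at most $1/(8n)$ for every policy. In the likelihood ratio of $F_\pm$ to $\bar F$ for a whole experiment, the factors describing the platform's decisions cancel. The log-likelihood ratio is therefore a sum of $n$ terms, each depending on one user's record.

Fix a user. Condition on the platform's random seed and on the tastes, lifetimes and noise of all other users. These are independent of her own, and given them she faces a fixed policy. The conditional expectation of her term under $F_\pm$ is thus a one-user Kullback–Leibler divergence, which is at most $\chi^2\le1/(8n)$.

The total divergence is at most $1/8$. By Pinsker's inequality and the triangle inequality, the laws of the experiment under $F_+$ and $F_-$ are within $1/2$ in total variation. Le Cam's two-point bound gives

$$R_n({\sf A},{\sf B})\ge\frac14\big|{\sf Gain}(F_+)-{\sf Gain}(F_-)\big|=\frac\rho2\Big|\int u\,d\mu_\Phi\Big|. \tag{10}$$

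*Step 3: the choice of $\Phi$.* Fix $\gamma>0$ with $2\alpha+\gamma<1-\gamma$, and take $T$ and $\lambda$ from Lemma 6. The policies are unbalanced, so $\tilde D$ has finitely many zeros in $[w_*,0]$. Hence there is a nonzero real polynomial $\Pi$ with $\Pi\tilde D\ge0$ on $[w_*,0]$ and $|\Pi|\le1/4$ on $\overline{\mathbb D}$. Let $\Phi=\Pi\,T^{2m}$.

The last integrand in (8) is then nonnegative. Moreover $|T|>e^{-\lambda(2\alpha+\gamma)}$ on a fixed interval ending at $0$. The integral against $\nu$ is $O(e^{-2m\lambda(1-\gamma)})$, which is of smaller order. So for large $m$,

$$\int u\,d\mu_\Phi\gtrsim e^{-2m\lambda(2\alpha+\gamma)}. \tag{11}$$

Let $\Gamma$ surround $\tilde E$ inside the open set $\{w\in\mathbb D:|T(w)|<e^{-\lambda(1-\gamma)}\}$. For any fixed $\bar F$, such as $\bar F=F_0$, Lemma 3 bounds (9) by $Ce^{-4m\lambda(1-\gamma)}$. Take the least $m$ that makes this at most $1/(8n)$. Then (10) and (11) give

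$$R_n({\sf A},{\sf B})\gtrsim n^{-(2\alpha+\gamma)/(2-2\gamma)} .$$

Since $\gamma$ can be arbitrarily small, the lower bound follows. ∎

## D. Proof of Corollary 1

Let $y_1=c_1/b_1=\theta\eta$ and $y_0=c_1/b_0$.

*Lower bound.* Use the coordinate $x=q_1(z)$. It sends $\infty$ to $1$ and sends $I$ into $[0,\bar q]$, where $\bar q=1/(1+y_1)$. By (6), the ellipse $|x|+|1-x|=\delta^{-1/2}$ lies in the image of $E$. So $h(\infty)$ is at least the probability of reaching this ellipse from $1$ before reaching $[0,\bar q]$.

The function $g(x)=\operatorname{arcosh}\big((|x|+|x-\bar q|)/\bar q\big)$ vanishes on $[0,\bar q]$ and is harmonic elsewhere in $\mathbb C$. That probability is therefore at least $g(1)/g^*$, where $g^*$ is the maximum of $g$ on the ellipse. Using $|x-\bar q|\le|1-x|+1-\bar q$ and $\delta^{-1/2}\le1+\eta/2$, we get

$$\sinh^2\frac{g(1)}2=y_1,\qquad \sinh^2\frac{g^*}2\le y_1+\frac{(1+y_1)\eta}4 .$$

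Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ now gives

$$h(\infty)\ge\sqrt{\frac{y_1}{y_1+(1+y_1)\eta/4}}=2\sqrt{\frac\theta{1+(4+\eta)\theta}} .$$

*Upper bound.* Use the coordinate $y=c_1/z$, which sends $I$ to $[y_1,y_0]$. With $\beta=c_1/b$ and $\gamma_k=c_1/c_k\ge1$,

$$s_k=\frac{|y-\beta|^2}{\beta}\cdot\frac{\gamma_k}{|y+\gamma_k|^2}.$$

Write $y=y_1+\zeta^2$. Let $S=\sqrt{y_0-y_1}$ and $t=\sqrt{1-\delta}/(1+\sqrt\delta)$, so that $4t^2/(1-t^2)^2=\eta$. Consider the region $O=\{0<{\rm Im}\,\zeta<t,\ |\zeta|<S\}$.

For $\zeta\in O$, take $\beta=y_1+|\zeta|^2\in[y_1,y_0]$. Then $|y-\beta|=2|\zeta|\,{\rm Im}\,\zeta$, so the first factor of $s_k$ is below $4t^2$. Since ${\rm Re}\,y>-t^2$, the second factor is at most $(1-t^2)^{-2}$. Thus $O$ avoids $E$, and its real boundary maps into $I$.

The point $z=\infty$ corresponds to $\zeta=i\sqrt{y_1}$. From there, the probability of reaching height $t$ before the real axis is $\sqrt{y_1}/t$. The probability of reaching the semicircle $|\zeta|=S$ before the real axis is $\frac4\pi\arctan(\sqrt{y_1}/S)$. Therefore

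$$h(\infty)\le\frac{\sqrt{y_1}}t+\frac4\pi\frac{\sqrt{y_1}}S=(1+\delta^{-1/2})\sqrt\theta+\frac4\pi\Big(\frac{b_1}{b_0}-1\Big)^{-1/2}.$$

If $i\sqrt{y_1}\notin O$, the right side is at least $1$ and the inequality is trivial. The limit in the corollary follows on substituting $b_1=c_1/(\eta\theta)$. ∎

## E. Proofs for Section 4

*Proof of Corollary 2.* Selecting by the sign of the estimated gain has regret at most the estimation error. This gives the upper bound.

Since $u$ takes both signs, some mixture $\bar F$ of $F_0$ and a point mass, with weight $\rho>0$ on $F_0$, has ${\sf Gain}(\bar F)=0$. Use this $\bar F$ in Appendix C.2. Then ${\sf Gain}(F_\pm)=\pm\rho\int u\,d\mu_\Phi$. The total variation bound shows that any selection rule errs with probability at least $1/4$ under one of $F_\pm$. The lower bound follows from (11). ∎

*Proof of Corollary 3.* Only the lower bound is new. Choose a mixture $\bar F$ of $F_0$ and a point mass, with positive weight on $F_0$, such that $\int\ln b\,d\bar F=0$. Let $w_\circ=\psi^{-1}(0)\in(-1,w_K)$.

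Since $\tilde D$ is not constant, there is a nonzero real polynomial $\Pi$ with $\Pi\tilde D'\ge0$ on $[w_*,0]$. In Step 3 of Appendix C.2, use instead

$$H(w)=w(w-w_\circ)\,\Pi(w)\,T(w)^{2m},\qquad \Phi=\frac{H'}{C_0m},$$

where the constant $C_0$ is large enough that $|\Phi|\le|T|^{2m-1}/4$ on $\overline{\mathbb D}$ for all $m\ge1$.

By (7), $\int\ln b\,d\mu_\Phi=2\int_{w_\circ}^0\Phi\,dw=0$. So both $F_\pm$ have $\mathbb EV_{\sf N}=0$. Integration by parts gives

$$\int_{w_*}^0\tilde DH'\,dw=-\tilde D(w_*)H(w_*)+\int_{w_*}^0|w|(w-w_\circ)\,\Pi\tilde D'\,T^{2m}\,dw .$$

The boundary term is $O(e^{-2m\lambda(1-\gamma)})$, because $w_*\in\tilde E$. The last integrand is nonnegative. Hence (11) holds with an extra factor $1/m$. The bound on (9) changes only by a constant, so $m=O(\ln n)$ and the exponent is unchanged.

It remains to check PEAR and DICE. The exposure of any policy is real-analytic on $(0,\infty)$, by the first paragraph of the proof of Lemma 4 applied to arbitrary intervals. For these two policies, dominated convergence shows that the exposure tends to $1/(1-\delta)$ as $b\to\infty$, and to a smaller limit as $b\to0$. It is therefore not constant on any interval. The exposure of APP is zero. ∎

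*Proof of Theorem 3.* In this proof no constant depends on $b_1$. Fix $b^*>\max\{b_0,c_1/\eta\}$. Let $E^*$ and $F_0^*$ be the set $E$ and the distribution $F_0$ for the interval $[b_0,b^*]$. By Lemma 1(a), $E^*$ is a compact subset of the simply connected domain $O=\mathbb C\setminus[b_0,\infty)$. Fix a cycle $\Gamma^*\subset O$ surrounding it.

For large $b_1$, apply Steps 1 and 2 of Appendix C.2 with

$$\bar F=\tfrac12(F_0^*+F_0),\quad \rho=\tfrac12,\quad \Gamma=\psi^{-1}(\Gamma^*),\quad \Phi=\tfrac14T^{2m},\quad T(w)=\frac{w-w_1}{1-w_1w},\quad m=\lceil\sqrt{b_1}\,\rceil .$$

The map $\psi^{-1}$ is injective and holomorphic on $O$, so $\Gamma$ surrounds $\{w_1,\dots,w_K\}$ by the argument principle. Since $|\psi^{-1}|<1$, Cauchy's estimates bound the length of $\Gamma$.

The map $T\circ\psi^{-1}:O\to\mathbb D$ vanishes at $-c_1$. By the Schwarz lemma, $|T|\le r$ on $\Gamma$ for a constant $r<1$. Lemma 3 for the interval $[b_0,b^*]$ now bounds (9) by $Cr^{4m}$. For small $\kappa$ and large $b_1$, this is at most $1/(8n)$ whenever $n\le\exp(\kappa\sqrt{b_1})$.

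The equation $\psi(w_1)=-c_1$ gives $(1+w_1)^2\le2(b_0+c_1)/d=O(1/b_1)$. On $[-1/2,0]$ we have

$$1-T(w)=\frac{(1+w_1)(1-w)}{1-w_1w}\le3(1+w_1),$$

so $T^{2m}$ is bounded below there by a positive constant. For MIX against APP, $u(b)$ equals $(1-\delta)^{-1}\ln(b+c_1)$ plus a constant. By (7),

$$\int u\,d\mu_\Phi=\frac2{1-\delta}\int_{w_1}^0\Phi\,dw,$$

which is bounded below by a positive constant. Now apply (10), decreasing $\kappa$ if necessary. ∎

## F. Proofs of Helper Lemmas

### F.1 Proof of Lemma 1

Each $s_k$ is continuous from $\widehat{\mathbb C}\times I$ to $[0,\infty]$ and vanishes when $z=b$. This gives the opening claims.

(a) We have $s_k(\infty,b)=c_k/b$. For real $z\ge b_1$ we have $s_k(z,b_1)\le c_k/b_1$.

(b) Each $s_k(-r,b)=c_k(r+b)^2/(b(r-c_k)^2)$ is strictly decreasing for $r>c_1$. Also $s_1(-r,b)\ge(c_1/b_1)(1-c_1/r)^{-2}\ge\theta\eta(1+2c_1/r)$.

(c) Consecutive ratios satisfy $c_k/c_{k+1}\le2+2a$. So each $r\in[c_K,c_1]$ is within a factor $\sqrt{2+2a}$ of some $c_k$. Since $(r+b)^2\ge4rb$, assumption (2) gives

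$$1+\sigma(-r)\ge\Big(\frac{r+c_k}{r-c_k}\Big)^2\ge\frac1{\delta_0}>1+\eta .$$

(d) We first show that $\sigma$ and $h$ are largest on the circle $|z|=r$ at $-r$. Take $z\ne-r$ on this circle. The perpendicular bisector of $z$ and $-r$ passes through $0$. One of its open sides, $\mathcal H$, contains the negative axis, and the other contains the positive axis.

Reflecting a point of $\mathcal H$ across the bisector brings it closer to every $b\in I$ and takes it farther from every $-c_k$. So the reflection does not increase $\sigma$. In particular, $\sigma(z)\le\sigma(-r)$.

Run Brownian motion from $-r$ and its mirror image from $z$ until they meet on the bisector, and run them together afterwards. Before they meet, the first path cannot hit $I$, and it is in $E$ whenever the second is. Hence $h(z)\le h(-r)$.

Now let $r\ge c_1$. If $-r\in E$, then $h(-r)=1$. Otherwise (b) and the bound $\sigma(z)\le\sigma(-|z|)$ show that $E\subset\{|z|<r\}$. The strong Markov property then gives $h(\infty)\le\max_{|z|=r}h(z)=h(-r)$.

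Finally, if $\theta<1$, then by (a) the segment $[0,1]$ misses the compact set $\tilde E$. Brownian motion from $0$ leaves $\mathbb D$ within a thin neighborhood of this segment with positive probability. So $h(\infty)<1$. ∎

### F.2 Proof of Lemma 2

The function $\tilde f$ is holomorphic on $\mathbb D\setminus Z$ and near the unit circle, where $\tilde f(w)=\tilde f(1/w)$. Its Laurent series on the circle therefore gives $f(b)=f_0+2\sum_{j\ge1}f_j\cos j\varphi$. By Cauchy's theorem,

$$f_j=\frac1{2\pi i}\oint_{|w|=1}\tilde f(w)w^{j-1}\,dw=\frac1{2\pi i}\oint_\Gamma\tilde f(w)w^{j-1}\,dw .$$

Summing over $j$ yields $f(b)=f_0+\frac1{\pi i}\oint_\Gamma\tilde f(w)Q_w(b)\,dw$. Integrate this against $\mu$. ∎

### F.3 Proof of Lemma 3

Choose $\eta'$ with $\max_Z\sigma<\eta'<\eta$. By uniform continuity, each $z\in Z$ has an interval $I_z\subset I$, of a length independent of $z$, on which $\max_ks_k(z,b)\le\eta'$.

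A record of length $L$ has probability $(1-\delta)\delta^{L-1}$ times a product of $L$ slate probabilities and $L$ outcome probabilities. Sum out the periods from last to first, using (4). For $b\in I_z$ this gives

$$\sum_\omega\frac{|P(\omega\mid z)|^2}{P(\omega\mid b)}\le\sum_{L\ge1}(1-\delta)\delta^{L-1}(1+\eta')^L,$$

which is finite because $\delta(1+\eta')<1$. By Cauchy–Schwarz,

$$\frac1{P(\omega\mid F_0)}\le\frac1{F_0(I_z)^2}\int_{I_z}\frac{dF_0(b)}{P(\omega\mid b)} .$$

The masses $F_0(I_z)$ are bounded below, so the two displays prove the lemma. ∎

### F.4 Proof of Lemma 4

For any policy, $\mathbb P_b(k_t=k)$ is a rational function of $b$. Summing (6) over histories bounds its value at $z$ in modulus by $(1+\sigma(z))^{t/2}$. The series in (1) therefore converges locally uniformly on $\Omega=\{\sigma<\delta^{-2}-1\}$. So each $M_k$ is holomorphic on $\Omega$ and real at real points. Note that $\delta^{-2}-1>\eta$.

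If $\theta>1$, set $w_*=0$. Otherwise, use Lemma 1(a,b) to choose $w_*\in(w_1,0)$ with $\eta<\tilde\sigma(w_*)<\delta^{-2}-1$. In the latter case $I\cup\psi([w_*,1])$ is a connected subset of $\Omega$, and the identity theorem gives the claims about $\tilde D$.

In both cases, Lemma 1(a–c) gives $\tilde\sigma>\eta$ on $[w_K,w_*]$. Fix $\eta_1>\eta$ that is smaller than both $\delta^{-2}-1$ and the minimum of $\tilde\sigma$ on that interval.

For $k\ge1$, the utility of slate $k$ is $\ln k+\ln(b+c_k)$. By (7), there are constants $e_k$ such that

$$u(b)=f(b)+2\int_{w_*}^0\tilde D(w)\,Q_w(b)\,dw,$$

where

$$f(z)=\sum_{k=0}^Ke_kM_k(z)+2\sum_{k=1}^KM_k(z)\int_{w_k}^{w_*}Q_w(z)\,dw+2\int_{w_*}^0\big(D(z)-\tilde D(w)\big)Q_w(z)\,dw .$$

We claim that $f$ is holomorphic on $\{\sigma<\eta_1\}$. This is clear for the first sum. In the second, the poles $\psi(w)$ lie in a compact subset of $\{\sigma>\eta_1\}$.

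The third term appears only when $w_*<0$. In it, the simple pole of $Q_w$ at $\psi(w)$ is cancelled, so each integrand is holomorphic on $\Omega$. Choose $\eta_2$ strictly between $\tilde\sigma(w_*)$ and $\delta^{-2}-1$. The integrands are bounded uniformly in $w$ on the compact set $\{\sigma=\eta_2\}$. By the maximum principle they are uniformly bounded on $\{\sigma<\eta_2\}$, so their integral is holomorphic there. This proves the claim.

Apply Lemma 2 to $f$, with $Z=\{\tilde\sigma\ge\eta_1\}$ and a cycle $\Gamma\subset\{\tilde\sigma>\eta\}$ surrounding it. This gives (8), with $d\nu=\tilde f(w)\,dw/(\pi i)$ on $\Gamma$. ∎

### F.5 Proof of Lemma 5

Let $z=\psi(w)$, and suppose first that $\sigma(z)<\infty$. By (5), there is a slate $k$ with $\min_bs_k(z,b)=\sigma(z)$. Take the least such $k$, and let $\beta\in I$ be the minimizer. Put

$$x=q_k(z),\qquad q_*=q_k(\beta),\qquad \chi=1+\sigma(z)\ge1/\delta .$$

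By (4), $q_*$ minimizes $|x|^2/q+|1-x|^2/(1-q)$ over $q\in q_k(I)$, and the minimum is $\chi$. Define

$$\ell(1)=\frac{\bar x}{\chi q_*},\qquad \ell(0)=\frac{1-\bar x}{\chi(1-q_*)},\qquad \Lambda(q)=q\,\ell(1)+(1-q)\,\ell(0).$$

Then $\Lambda(x)=1$.

Let $X_t$ indicate a niche click in period $t$. We have $\mathbb E_\beta|\ell(X_t)|^2=1/\chi$. The first-order condition at $q_*$ says that $(q-q_*)(|\ell(1)|^2-|\ell(0)|^2)\le0$ for all $q\in q_k(I)$. Consequently, for every $b\in I$,

$$\mathbb E_b|\ell(X_t)|^2\le1/\chi\le\delta,\qquad |\Lambda(q_k(b))|\le\mathbb E_b|\ell(X_t)|\le\sqrt\delta. \tag{12}$$

As a function of $q=q_k(b)$, the kernel $Q_w$ is a Möbius function with its pole at $x$. Hence $g(q)=Q_w\cdot(1-\Lambda(q))$ is affine in $q$.

If $\sigma(z)=\infty$, then $z=-c_k$ for some $k$. Take that slate, with $\ell=0$ and $\chi=\infty$. Then (12) holds, and $g=Q_w$ is again affine in $q$.

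In both cases $g$ is bounded on the nondegenerate interval $q_k(I)$, uniformly over $w\in\tilde E$. So $g(0)$ and $g(1)$ are uniformly bounded. Set

$$Y_{w,J}=g(X_0)\,Z_J,\qquad Z_J=\sum_{j=0}^{\min\{J,\,L-1\}}\delta^{-j}\prod_{t=1}^j\ell(X_t).$$

Fix $b$, and write $\Lambda=\Lambda(q_k(b))$. The two factors of $Y_{w,J}$ are independent, and $\mathbb E_bZ_J=\sum_{j\le J}\Lambda^j$. Hence $\mathbb E_bY_{w,J}=Q_w(b)(1-\Lambda^{J+1})$, and (12) gives the bias bound.

Lifetimes are memoryless. Conditional on $L>1$, we can therefore write $Z_J=1+\delta^{-1}\ell(X_1)Z'$, where $Z'$ is a copy of $Z_{J-1}$ independent of $X_1$. Thus

$$\mathbb E_b|Z_J|^2=1+2\,{\rm Re}\big(\Lambda\,\mathbb E_bZ_{J-1}\big)+\frac{\mathbb E_b|\ell(X_1)|^2}{\delta}\,\mathbb E_b|Z_{J-1}|^2\le\frac{1+\sqrt\delta}{1-\sqrt\delta}+\frac{\mathbb E_b|Z_{J-1}|^2}{\delta\chi}.$$

Since $\delta\chi\ge1$ and $1-1/(\delta\chi)=v(w)^{-2}$, iterating gives the second-moment bound for finite $J$. For $J=\infty$, the series for the mean converges absolutely by (12), and the second-moment bound follows from Fatou's lemma. ∎

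### F.6 Proof of Lemma 6

Since $\theta<1$, we have $0\notin\tilde E$. Let $E'$ be a finite union of closed discs in $\mathbb D\setminus\{0\}$ that is symmetric about the real axis and contains $\tilde E$ in its interior. Let $h_{E'}(w)$ be the probability that Brownian motion from $w$ meets $E'$ before leaving $\mathbb D$.

A stopped Brownian path is compact, so it meets $\tilde E$ if it meets every neighborhood of $\tilde E$. Hence $h_{E'}(0)\to2\alpha$ as $E'$ shrinks to $\tilde E$. Fix $E'$ with $h_{E'}(0)<2\alpha+\gamma$.

The hitting probability of $E'$ is the Green potential of its equilibrium measure (Mörters and Peres 2010, Section 8.2). That is,

$$h_{E'}(w)=\int\ln\Big|\frac{1-\bar\zeta w}{w-\zeta}\Big|\,d\tau(\zeta)$$

for a finite positive measure $\tau$. This measure is symmetric under conjugation. It is carried by $\partial E'$, because $h_{E'}$ is harmonic elsewhere. On $\tilde E$ the potential equals $1$.

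The kernel is continuous on the compact set $(\tilde E\cup\{0\})\times\partial E'$. We can therefore replace $\tau$ by a symmetric, finitely supported measure $\tau'$ with rational weights whose potential exceeds $1-\gamma$ on $\tilde E$ and is below $2\alpha+\gamma$ at $0$.

Let $\lambda$ be a common denominator of the weights. Let $T$ be the Blaschke product with a zero of multiplicity $\lambda\,\tau'(\{\zeta\})$ at each atom $\zeta$. Then $-\lambda^{-1}\ln|T|$ is the potential of $\tau'$, which proves both inequalities. ∎
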